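\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Fb}{\bar F}
\newcommand{\Over}{\mathsf{Over}}
\newcommand{\Under}{\mathsf{Under}}
\newcommand{\Left}{\mathsf{Left}}

\title{Tight Regret Bounds for General Perturbations\\ in Stochastic Multi-armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the regret of Follow The Perturbed Leader in stochastic multi-armed bandits depends on the perturbation. Kim and Tewari bounded this regret for sub-Weibull perturbations whose tail is at least Gaussian. We give a worst-case bound that needs neither tail condition. Under Gaussian rewards it is tight, for all numbers of arms $K$ and horizons $T\ge K$, for every symmetric or nonnegative perturbation with a finite fourth moment. We also find the instance-dependent regret with its exact leading constant. These results give necessary and sufficient tail conditions for $\sqrt T$ regret, for logarithmic regret and for the Lai--Robbins rate. Finally, we characterize the symmetric or nonnegative perturbations that can be rescaled to achieve the minimax rate $\sqrt{KT}$. Of the three extreme value types, only the Fr\'echet type can.
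\end{abstract}

\section{Introduction}

Acting greedily on randomly perturbed scores is one of the oldest ideas in online learning \citep{hannan,kv}. Its natural form in the stochastic multi-armed bandit adds $Z/\sqrt n$ to the sample mean of an arm observed $n$ times, with a fresh copy of $Z$ for each arm and round. Gaussian $Z$ gives Thompson Sampling, and Gumbel $Z$ gives Boltzmann--Gumbel exploration. Their worst-case regrets have orders $\sqrt{KT\log K}$ and $\sqrt{KT}\log K$ \citep{ag,bge}. \citet{kt} placed such results in one theorem for sub-Weibull perturbations. For adversarial bandits, they conjectured that a minimax optimal perturbation must be of Fr\'echet type. Fr\'echet-type perturbations have since been shown to be optimal in that setting \citep{hit,lhio}.

Later work on the stochastic problem has mostly designed particular algorithms. The rate $\sqrt{KT}$ of \citet{moss} has been reached by clipping the Gaussian sample \citep{mots} and by perturbing each arm only with probability $1/K$ \citep{expts,epsts}. These algorithms or their variants also attain the asymptotic bound of \citet{lr}. For a fixed two-armed Gaussian instance, \citet{guo} found the growth of the regret under a Gaussian perturbation of any variance. The closest result on general perturbations is due to \citet{han}, who obtained the limit in probability of the normalized pull counts for smooth perturbations with rapidly decaying tails. Han also observed that the expected regret can be of a much larger order than this typical behavior. None of these results determines which perturbations have small expected regret.

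In this paper we answer that question in two directions. First, we express the worst-case regret through the tail of $Z$. The upper bound assumes only that $Z$ is nonnegative with positive probability. We prove matching lower bounds for the whole class of \citet{kt} and, under Gaussian rewards, for every symmetric or nonnegative $Z$ with a finite fourth moment. The critical tail for $\sqrt T$ regret turns out to be the \emph{square} of the Gaussian tail. We then characterize the perturbations that some rescaling makes minimax optimal, which settles a stochastic counterpart of the Fr\'echet conjecture.

Second, we replace the instance-dependent bound of \citet{kt} by an asymptotic equality for the expected regret. One formula covers light, heavy and irregular right tails. It holds under an anti-concentration condition that we show to be necessary for polylogarithmic regret.

\section{Problem Setup}

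There are $K\ge2$ arms. Arm $i$ has i.i.d.\ rewards $X_{i,1},X_{i,2},\dots$ with mean $\mu_i\in\mathbb R$, and the arms are independent. We write $\Delta_i=\max_j\mu_j-\mu_i$, and $\hat\mu_{i,n}$ for the average of the first $n$ rewards of arm $i$. Let $\mathcal E_0$ be the class of $1$-sub-Gaussian instances, meaning $\E e^{\lambda(X_{i,1}-\mu_i)}\le e^{\lambda^2/2}$ for all $\lambda$ and $i$. Let $\mathcal E_1\subset\mathcal E_0$ be the class of unit-variance Gaussian instances.

Follow The Perturbed Leader (FTPL) first observes each arm once, so the counts start at $N_i(0)=1$. In round $t\ge1$ it draws independent copies $Z_{it}$ of $Z$ and plays
\begin{equation}\label{eq:alg}
A_t=\arg\max_{i\in[K]}\theta_i(t),\qquad
\theta_i(t)=\hat\mu_{i,N_i(t-1)}+\frac{Z_{it}}{\sqrt{N_i(t-1)}},
\end{equation}
with ties broken in a fixed order. The regret and the worst-case regret are
\[
\R(T)=\E\sum_{t=1}^T\Delta_{A_t},\qquad \R^*_\beta(K,T)=\sup_{\mathcal E_\beta}\R(T),\quad\beta\in\{0,1\}.
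\]
We leave out the cost $\sum_i\Delta_i$ of the initial observations. Worst-case statements assume $T\ge K$.

Throughout, $\Fb(x)=\P(Z\ge x)$, $Z_-=\max\{-Z,0\}$, $1/0=\infty$, and $\bar\Phi$ is the standard Gaussian tail. We put
\[
g_\beta(x)=(1+x)^{-\beta}e^{-x^2/2},\qquad x\ge0,
\]
so that $g_1/\sqrt{2\pi}\le\bar\Phi\le g_1$. Constants $c,C>0$ may change from line to line. They are universal unless a subscript or the text says otherwise.

\section{Stochastic Bandits}

We first recall the sub-Weibull analysis. We then state the worst-case bounds, their consequence for minimax optimality, and the instance-dependent bounds.

\subsection{Sub-Weibull Perturbations}

Theorem 3 of \citet{kt} concerns a centered $Z$ such that, for $x\ge0$,
\begin{equation}\label{eq:kt}
\P(|Z|\ge x)\le C_ae^{-x^p/(2\sigma^p)},\qquad \Fb(x)\ge e^{-x^q/(2\sigma^q)}/C_b,
\end{equation}
where $p\le q\le2$, and $\sigma\ge1$ if $q=2$. We state the second condition in the one-sided form that their proof uses. The theorem gives regret bounds of orders
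\[
\sum_{\Delta_i>0}\Big(\frac{[\log(T\Delta_i^2)]^{2/p}}{\Delta_i}+\Delta_i\Big)
\qquad\text{and}\qquad \sqrt{KT}(\log K)^{1/p}.
\]

\subsection{Worst-Case Regret of General Perturbations}

Let $p_K(x)=\min\{\Fb(x),1/K\}$ and define
\begin{align*}
\Over&=K\sup_{x\ge0}\ x\min\big\{Tp_K(x),\sqrt{Tp_K(x)}\big\},\\
\Under_\beta&=\sup_{x\ge0}\ g_\beta(x)\min\Big\{T,\sqrt{T/\Fb(x)}\Big\},\\
\Left&=\sqrt T\,\sup_{x\ge0}\ x\,\P(Z<-x).
\end{align*}
The first quantity is the cost of large perturbations of bad arms. The second is the cost of waiting for a perturbation that rescues an underestimated best arm. The third is the cost of negative perturbations of the best arm.

\begin{theorem}[FTPL via a general perturbation, Proof in Appendix \ref{app:upper}]\label{thm:upper}
If $\P(Z\ge0)\ge\rho>0$, then for $\beta\in\{0,1\}$ and all $T\ge K\ge2$,
\[
\R^*_\beta(K,T)\le\frac C\rho\,\big(\Over+\Under_\beta+\Left\big).
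\]
\end{theorem}

Since $C$ is universal, the law of $Z$ may depend on $K$ and $T$. The last term can be dropped when the left tail is no heavier than the right tail.

\begin{definition}[balanced]
$Z$ is $\rho$-balanced if $\Fb(x)\ge\rho\,\P(|Z|\ge x)$ for all $x\ge0$. It is balanced if this holds for some $\rho>0$.
\end{definition}

Symmetric and nonnegative variables are $1/2$-balanced, and the property is invariant under positive scaling. A $\rho$-balanced $Z$ has $\P(Z\ge0)\ge\rho$. It also has $\Left\le\Over/\rho$, because $\Fb\le Kp_K$ and $\sqrt T p_K\le\min\{Tp_K,\sqrt{Tp_K}\}$.

\begin{theorem}[Regret lower bounds, Proof in Appendix \ref{app:lower}]\label{thm:lower}
There are universal $c,C_0>0$ such that the following hold for all $T\ge K\ge2$.
\begin{enumerate}
\item[(i)] For every $Z$, $\R_1^*(K,T)\ge c\,(\sqrt T+\Over)$.
\item[(ii)] If $Z$ is $\rho$-balanced, then $\R_1^*(K,T)\ge c\sqrt\rho\,\sup_{x\ge0}e^{-C_0x^2}\min\{T,\sqrt{T/\Fb(x)}\}$.
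\item[(iii)] If $Z$ is balanced and $\E Z^4<\infty$, then $\R_1^*(K,T)\ge c_Z\,\Under_1$.
\end{enumerate}
\end{theorem}

Earlier lower bounds for FTPL \citep{ag,bge,kt} capture over-exploration for Gaussian, Gumbel and Weibull-like tails. Part (i) covers every law, and parts (ii) and (iii) capture under-exploration.

\begin{corollary}[Exact order, Proof in Appendix \ref{app:examples}]\label{cor:exact}
The following hold with constants that depend only on the law of $Z$.
\begin{enumerate}
\item[(a)] If $Z$ is balanced and $\E Z^4<\infty$, then $\R_1^*(K,T)\asymp\Over+\Under_1$. For fixed $K$, this is $O(\sqrt T)$ if and only if $\inf_{x\ge0}\Fb(x)/\bar\Phi(x)^2>0$.
\item[(b)] Suppose that $\inf_{x\ge0}e^{x^2}\Fb(x)>0$, and that $Z$ is balanced or $\E Z_-<\infty$. Then $\R_0^*(K,T)\asymp\R_1^*(K,T)\asymp\sqrt T+\Over$. This includes every $Z$ satisfying \eqref{eq:kt}.
\end{enumerate}
\end{corollary}

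\begin{table}[ht]
\centering
\caption{Exact order of the worst-case regret for balanced perturbations. All rows hold for Gaussian rewards. They also hold for the class $\mathcal E_0$, except possibly for Gaussian $Z$ with $\sigma^2\le1/2$. Constants do not depend on $K$, $T$ or $\epsilon$.}
\label{tab}
\begin{tabular}{ll}
\toprule
Perturbation & Worst-case regret\\
\midrule
$\log(1/\Fb(x))\asymp x^p$ for large $x$, $0<p<2$ & $\sqrt{KT}(\log K)^{1/p}$\\
$\mathcal N(0,\sigma^2)$, $\sigma^2\ge1/2$ & $\sqrt{KT\log K}$\\
$\mathcal N(0,\sigma^2)$, $0<\sigma^2<1/2$ & $\sqrt{KT\log K}+(T/\sqrt{\log T})^{1-\sigma^2}$\\
$\Fb(x)\asymp(1+x)^{-\alpha}$, $1\le\alpha<2$ & $KT^{1/\alpha}$\\
$\Fb(x)\asymp(1+x)^{-\alpha}$, $\alpha\ge2$ & $K^{1/\alpha}\sqrt{KT}$\\
The previous row, scaled by $K^{-1/\alpha}$ & $\sqrt{KT}$\\
$\mathcal N(0,1)$ with probability $\epsilon$, else $0$ & $\sqrt{KT\log(e+K\epsilon)}+\min\{T,\sqrt{T/\epsilon}\}$\\
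\bottomrule
\end{tabular}
\end{table}

\paragraph{Examples}
Table \ref{tab} evaluates the bounds. Gaussian Thompson Sampling keeps its worst-case rate when the sampling variance is halved, and loses it at any smaller variance. By comparison, \eqref{eq:kt} requires variance at least one. The last row is the $\epsilon$-exploring algorithm of \citet{epsts}, who proved minimax optimality at $\epsilon=1/K$. The row gives its exact order for every $\epsilon$.

\subsection{Minimax Optimality and Fr\'echet-Type Perturbations}

Suppose that the shape of the perturbation is fixed, and that its scale is tuned as a learning rate would be.

\begin{theorem}[Minimax optimal shapes, Proof in Appendix \ref{app:frechet}]\label{thm:frechet}
Let $Z$ be balanced and $\beta\in\{0,1\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are scales $\eta_{K,T}>0$ such that FTPL via $\eta_{K,T}Z$ has $\sup_{T\ge K\ge2}\R_\beta^*(K,T)/\sqrt{KT}<\infty$.
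\item[(b)] There are $c_Z,C_Z,y_0>0$ such that, for all $y\ge y_0$ and $\lambda\ge1$,
\[
\Fb(2y)\ge c_Z\Fb(y)>0\qquad\text{and}\qquad\Fb(\lambda y)\le C_Z\lambda^{-2}\Fb(y).
\]
\end{enumerate}
When these hold, the scale can be chosen independently of $T$.
\end{theorem}

\paragraph{Extreme value types}
A law of Gumbel or Weibull type is bounded above or has $\Fb(2y)/\Fb(y)\to0$. A law of Fr\'echet type $\Phi_\alpha$ has a regularly varying tail of index $-\alpha$ \citep{resnick}. Hence no balanced law of Gumbel or Weibull type can be scaled to be minimax optimal. By Potter's bounds for regularly varying functions, every balanced law of type $\Phi_\alpha$ with $\alpha>2$ can be, and none with $\alpha<2$ can. At $\alpha=2$ the second inequality in (b) decides, and the Pareto and Fr\'echet laws satisfy it.

\subsection{Instance-Dependent Regret}

When $\Fb$ is positive everywhere, define $\psi:[0,\infty)\to[0,\infty)$ by
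\[
\int_0^{\psi(s)}\frac{du}{\Fb(\sqrt u)}=s .
\]
This function is increasing, concave and unbounded. The anti-concentration condition that we need is
\begin{equation}\label{eq:G}
\limsup_{x\to\infty}\ \frac1x\Big(\log\frac1{\Fb(x)}-\frac{x^2}2\Big)\le0 .
\end{equation}

\begin{theorem}[Instance-dependent regret, Proof in Appendix \ref{app:inst}]\label{thm:inst}
Assume $\P(Z\ge0)>0$ and $\E Z_-^2<\infty$.
\begin{enumerate}
\item[(i)] If $\inf_{x\ge0}\Fb(x)/g_\beta(x)>0$, then for all $T$ and every instance in $\mathcal E_\beta$,
\[
\R(T)\le C_Z\sum_{\Delta_i>0}\frac{1+\psi(T\Delta_i^2)}{\Delta_i}.
\]
\item[(ii)] If \eqref{eq:G} holds, then on every instance in $\mathcal E_0$, as $T\to\infty$,
\[
\R(T)=(1+o(1))\sum_{\Delta_i>0}\frac{\psi(T\Delta_i^2)}{\Delta_i}.
\]
\item[(iii)] If \eqref{eq:G} fails, then some two-armed Gaussian instance has $\R(T)\ge\exp(c_Z\sqrt{\log T})$ for infinitely many $T$.
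\end{enumerate}
\end{theorem}

Under \eqref{eq:kt}, parts (i) and (ii) apply and $\psi(s)\le1+\sigma^2(2\log_+(C_as))^{2/p}$. This recovers the instance-dependent rate of \citet{kt}. If $\log(1/\Fb(x))\sim x^p/(2\sigma^p)$, then $\psi(s)\sim\sigma^2(2\log s)^{2/p}$, so under \eqref{eq:G} the limit of \citet{han} also holds in expectation. If $\Fb(x)\sim x^{-\alpha}$, then $\psi(s)\sim((1+\alpha/2)s)^{2/(2+\alpha)}$.

\begin{corollary}[Instance optimal perturbations, Proof in Appendix \ref{app:inst}]\label{cor:lr}
Assume $\P(Z\ge0)>0$ and $\E Z_-^2<\infty$, and let $\beta\in\{0,1\}$.
\begin{enumerate}
\item[(a)] $\R(T)=O(\log T)$ on every instance in $\mathcal E_\beta$ if and only if \eqref{eq:G} holds and $\liminf_{x\to\infty}x^{-2}\log(1/\Fb(x))>0$.
\item[(b)] $\R(T)/\log T\to\sum_{\Delta_i>0}2/\Delta_i$ on every instance in $\mathcal E_\beta$ if and only if \eqref{eq:G} holds and $\log(1/\Fb(x))\sim x^2/2$.
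\end{enumerate}
\end{corollary}

The limit in (b) is the Lai--Robbins constant for Gaussian rewards.

\section{Conclusion}

We have expressed the regret of FTPL in stochastic bandits through the tail of its perturbation, and obtained exact criteria for the usual notions of optimality. Three cases remain open. When under-exploration dominates, our bounds for general sub-Gaussian rewards can differ by the factor $\Under_0/\Under_1=O(\sqrt{\log T})$. Without a fourth moment, the under-exploration lower bound has an unoptimized constant in the exponent. For unbalanced perturbations, we prove no lower bound beyond Theorem \ref{thm:lower}(i).

\appendix
\section{Proofs}

\subsection{Preliminary Lemmas}

Let $S_n$ be the centered reward sum of one arm in $\mathcal E_\beta$, or its negative. We use the standard maximal inequalities
\begin{align}
\P\big(\max_{k\le n}S_k\ge z\sqrt n\big)&\le2g_\beta(z),&&z\ge0,\label{eq:M1}\\
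\P\big(\exists k\ge m:\ S_k\ge\delta k\big)&\le e^{-m\delta^2/2},&&m,\delta>0.\label{eq:M2}
\end{align}
For $\beta=1$, \eqref{eq:M1} follows from L\'evy's inequality. The other statements follow from Ville's inequality for $e^{\lambda S_k-k\lambda^2/2}$.

The basic decomposition follows \citet{ag}. Fix a level $y$. Call a round \emph{low} if all $K$ indices $\theta_i(t)$ are less than $y$, and let $D(y)$ count the low rounds up to $T$. Let $M_i(\epsilon)$ count the rounds up to $T$ with $A_t=i$ and $Z_{it}\ge\epsilon\sqrt{N_i(t-1)}$.

Suppose $y\ge\mu_i+\delta+\epsilon$ with $\delta,\epsilon>0$. If arm $i$ is played in a round that is not low, then either $M_i(\epsilon)$ counts that round or the sample mean of arm $i$ is at least $\mu_i+\delta$. The arm is played at most once at each count, and $\sum_{n\ge1}e^{-n\delta^2/2}\le2/\delta^2$. Therefore
\begin{equation}\label{eq:high}
\E\,\#\{t\le T: A_t=i,\ t\text{ not low}\}\le2/\delta^2+\E M_i(\epsilon).
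\end{equation}

For low rounds we use a version of Lemma 1 of \citet{ag} for several arms. Write $\E_X$ and $\P_X$ for conditioning on all rewards $(X_{i,n})$, and put $q_{j,n}=\P_X(\hat\mu_{j,n}+Z/\sqrt n<y)$.

\begin{lemma}\label{lem:wait}
Let $J\subseteq[K]$, let $\mathbf n=(n_j)_{j\in J}$, and suppose $q=\prod_{j\in J}q_{j,n_j}<1$. Say that a round is in state $\mathbf n$ if the arms in $J$ have these counts at its start. Then
\[
\E_X\#\{\text{low rounds }t\le T\text{ in state }\mathbf n\}\le\frac q{1-q}\,\P_X(\text{some round }t\le T\text{ is in state }\mathbf n).
\]
\end{lemma}
\begin{proof}
Let $B$ count the rounds $t\le T$ in state $\mathbf n$ in which all indices outside $J$ are less than $y$. Given the past and those indices, such a round is low with probability $q$. Otherwise an arm in $J$ is played, and the state is left forever. So the left side equals $q\,\E_XB$, while $(1-q)\E_XB$ is at most the probability on the right.
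\end{proof}

Call $j$ a \emph{reference arm} for $(y,\delta)$ if $\mu_j\ge y+2\delta$. Put
\[
x_{j,n}=\sqrt n\,(\mu_j-\delta-\hat\mu_{j,n}),\qquad V_j=\min\Big\{T,\ \sum_{n\ge1}\frac{\I\{x_{j,n}\ge0\}}{\Fb(x_{j,n})}\Big\}.
\]
The arm is \emph{underestimated} at count $n$ if $x_{j,n}\ge0$, and then $1-q_{j,n}\ge\Fb(x_{j,n})$. Otherwise $q_{j,n}\le\P(Z<-\delta\sqrt n)\le1-\rho$, where $\rho\le\P(Z\ge0)$. Lemma \ref{lem:wait} with $J=\{j\}$ gives
\begin{align}
\E_X\#\{\text{low rounds with $j$ underestimated}\}&\le V_j,\label{eq:low1}\\
\E_X\#\{\text{low rounds with $j$ not underestimated},\ N_j\le m\}&\le\frac1\rho\sum_{1\le n\le m}\P(Z<-\delta\sqrt n).\label{eq:low2}
\end{align}

The sum in $V_j$ can have infinite mean, so it cannot be bounded term by term. The next lemma is the main estimate. It loses no logarithmic factor because its blocks adapt to the truncation level.

\begin{lemma}\label{lem:key}
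Let $S_n$ satisfy \eqref{eq:M1}. For $\delta>0$, put $x_n=(S_n-\delta n)/\sqrt n$ and $W_\delta=\sum_{n\ge1}\I\{x_n\ge0\}\,g_\beta(x_n)^{-2}$. Then, for every $u>0$,
\[
\E\min\{u,W_\delta\}\le C\sqrt u/\delta .
\]
\end{lemma}
\begin{proof}
Write $g=g_\beta$ and $\Lambda(m)=2+\log_+(u/m)$. Define $m_1=1$, $d_k=\lceil m_k/\Lambda(m_k)\rceil\le m_k$ and $m_{k+1}=m_k+d_k$. Since $w\mapsto\min\{u,w\}$ is subadditive, we may treat the blocks $[m_k,m_{k+1})$ separately.

\emph{One block.} Drop the index $k$, and put
\[
\Lambda=\Lambda(m),\qquad s=\delta\sqrt m,\qquad \omega=\sqrt{u/d},\qquad \kappa^2=\Lambda/(\Lambda+1)\ge2/3.
\]
Let $M$ be the maximum of $x_n$ over the block, and let $Y=1/g(M)$ if $M\ge0$ and $Y=0$ otherwise. The block contributes at most
\[
\E\min\{u,dY^2\}=2d\int_0^\omega v\,\P(Y>v)\,dv .
\]
For $0<v\le\omega$, define $x=x(v)\ge0$ by $g(x)=\min\{1,1/v\}$. Then
\[
x^2\le\log_+(u/d)\le\log_+(u/m)+\log\Lambda\le2\Lambda,\qquad (1+x)^2\ge1+\log_+v .
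\]
If $Y>v$, then $S_n\ge(x+s)\sqrt m$ for some $n\le m+d-1\le m/\kappa^2$. By \eqref{eq:M1},
\[
v\,\P(Y>v)\le\frac{2g(\kappa(x+s))}{g(x)}
\le\frac2\kappa\exp\Big(\frac{x^2}{2(\Lambda+1)}-\frac{2xs+s^2}3\Big)\le Ce^{-s(1+x)/2}.
\]
The right side is at most $C\min\{1,s^{-2}(1+\log_+v)^{-1}\}$. Moreover,
\[
\int_0^\omega\frac{dv}{1+\log_+v}\le\frac{C\omega}{1+\log_+\omega}\le\frac{2C\omega}{\Lambda},
\]
where the last step uses $d\le m$. With $r_k=\sqrt{m_k\Lambda(m_k)}$, block $k$ therefore contributes at most $C\sqrt{ud_k}\min\{1,(\delta r_k)^{-2}\}$.

\emph{Summation.} We have $r_{k+1}\le\sqrt2\,r_k$. On $[m_k,2m_k]$, the function $m\Lambda(m)$ has slope at least $\Lambda(m)-1\ge\Lambda(m_k)/3$. Hence
\[
r_{k+1}-r_k\ge\frac{d_k\Lambda(m_k)}{9r_k}\ge\frac{\sqrt{d_k}}9 .
\]
The sum over blocks is thus at most
\[
C\sqrt u\sum_k(r_{k+1}-r_k)\min\{1,(\delta r_{k+1})^{-2}\}\le C\sqrt u\int_0^\infty\min\{1,(\delta r)^{-2}\}\,dr=\frac{2C\sqrt u}\delta.\qedhere
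\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Order the arms so that $\mu_1\ge\mu_2\ge\cdots$. Let $\Gamma=\Over+\Under_\beta+\Left$, which we may assume finite, and let $\gamma=\Gamma/\sqrt T$. If $\Fb(1)\ge1/K$, then $\Over\ge\sqrt{KT}$. Otherwise $\Under_\beta\ge g_1(1)\sqrt{KT}$. Thus $\Gamma\ge c\sqrt{KT}$.

\emph{One reference arm.} Fix $(y,\delta)$ and put $a=\gamma/\delta$. The definitions give, for $x\ge0$,
\[
\min\{T,1/\Fb(x)\}\le\gamma^2g_\beta(x)^{-2},\qquad\P(Z<-\delta\sqrt n)\le a/\sqrt n .
\]
So $V_j\le\gamma^2W_\delta$, where $W_\delta$ is built from $S_n=n(\mu_j-\hat\mu_{j,n})$. Lemma \ref{lem:key} and Markov's inequality give, for all $u>0$,
\begin{equation}\label{eq:V}
\E\min\{u,V_j\}\le Ca\sqrt u,\qquad\P(V_j>u)\le Ca/\sqrt u .
\end{equation}
The right side of \eqref{eq:low2} is at most $2a\sqrt m/\rho$. Counts at the start of a round never exceed $T$. Hence, if there is a reference arm,
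\begin{equation}\label{eq:one}
\E D(y)\le Ca\sqrt T/\rho .
\end{equation}

\emph{Two reference arms.} Summing \eqref{eq:one} over all scales of gaps would cost a factor equal to the number of scales. We avoid this by showing that, if arms 1 and 2 are both reference arms, then
\begin{equation}\label{eq:two}
\E D(y)\le Ca^{3/2}T^{1/4}/\rho .
\end{equation}
Put $m=a\sqrt T$ and divide the low rounds into four kinds.
\begin{enumerate}
\item Both arms are underestimated. By \eqref{eq:low1}, \eqref{eq:V} and the independence of $V_1$ and $V_2$, the expected number is at most
\[
\E\min\{V_1,V_2\}\le\int_0^T\min\{1,Ca/\sqrt u\}^2du\le\int_0^T(Ca/\sqrt u)^{3/2}du .
\]
\item Exactly one arm $j$ is underestimated. Apply \eqref{eq:low1} to it and \eqref{eq:low2} to the other. The expected number is at most $\sum_{j=1}^2\E\min\{V_j,2m/\rho\}\le Ca\sqrt{m/\rho}$.
\item Neither is underestimated, and one of the counts is at most $m$. By \eqref{eq:low2}, the expected number is at most $4a\sqrt m/\rho$.
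\item Neither is underestimated, and both counts exceed $m$. A state with $n_1+n_2=s$ has $q\le a^2\sqrt{2/(ms)}$ and $1-q\ge\rho$. At most one state with each sum $s\in[2,T+1]$ is visited. Lemma \ref{lem:wait} with $J=\{1,2\}$ bounds the expected number by $3a^2\sqrt{T/m}/\rho$.
\end{enumerate}
Each bound is at most $Ca^{3/2}T^{1/4}/\rho$, which proves \eqref{eq:two}.

\emph{Large perturbations.} Let $\epsilon>\Gamma/T$. Now put $m=\Gamma/(K\epsilon)$ and $x=\epsilon\sqrt{\max\{m,1\}}$. If $\Fb(x)\ge1/K$, then $\Over\ge x\sqrt{KT}\ge\sqrt{\epsilon\Gamma T}>\Gamma$, which is impossible. Thus $p_K(x)=\Fb(x)$, and
\[
\min\Big\{T\Fb(x),\sqrt{T\Fb(x)}\Big\}\le\frac\Gamma{Kx}=\min\{m,\sqrt m\}.
\]
It follows that $T\Fb(x)\le m$. At most $m$ pulls of arm $i$ occur at counts at most $m$. Every other pull counted by $M_i(\epsilon)$ has $Z_{it}\ge x$. Therefore
\begin{equation}\label{eq:Mi}
\E M_i(\epsilon)\le2\Gamma/(K\epsilon).
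\end{equation}

\emph{Summation over gaps.} For $k\ge0$, put
\[
\delta_k=2^k\Gamma/T,\qquad y_k=\mu_1-4\delta_k,\qquad \mathcal C_k=\{i:8\delta_k<\Delta_i\le16\delta_k\}.
\]
The arms in no class cost at most $8\Gamma$ in total. For $i\in\mathcal C_k$, apply \eqref{eq:high} and \eqref{eq:Mi} with $y=y_k$ and $\delta=\epsilon=2\delta_k$. The pulls of $i$ in rounds that are not low at level $y_k$ cost at most $C(T/\Gamma+\Gamma/K)\le C\Gamma/K$. Hence
\[
\R(T)\le C\Gamma+\sum_{k:\,\mathcal C_k\ne\emptyset}16\delta_k\,\E D(y_k).
\]
Arm 1 is a reference arm for every $(y_k,\delta_k)$, and arm 2 is one when $\Delta_2\le2\delta_k$. A nonempty class has $\Delta_2\le16\delta_k$, so arm 2 fails to be a reference arm for at most three of them. By \eqref{eq:one}, each of these contributes at most $C\Gamma/\rho$. By \eqref{eq:two}, any other class contributes at most $C\gamma^{3/2}T^{1/4}\delta_k^{-1/2}/\rho=C2^{-k/2}\Gamma/\rho$. These terms are summable.
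\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All rewards in this subsection are Gaussian. Write $\R^*=\R_1^*(K,T)$ and assume it is finite. Suppose that an event $E$ depends on the rewards of one arm only through the first $h$ of them, and that $\P'$ shifts the mean of that arm by $s$. The Cauchy--Schwarz inequality for the likelihood ratio gives
\begin{equation}\label{eq:com}
\P'(E)\ge e^{-hs^2}\,\P(E)^2 .
\end{equation}

\begin{proof}[Proof of (i)]
When all means are zero, one of the first two arms is played at most $T/2$ times with probability at least $1/2$. Raise its mean by $1/\sqrt T$ and use \eqref{eq:com} with $h=T$. This gives
\begin{equation}\label{eq:sqrtT}
\R^*\ge\sqrt T/(8e).
\end{equation}

Now fix $x>0$ with $p=p_K(x)>0$. Put $m=Tp$ and $\Delta=x/(12\sqrt{1+m})$. Since $m\Delta\ge x\min\{m,\sqrt m\}/17$, it suffices to refute
\[
\R^*\le\varepsilon Km\Delta
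\]
for a small universal $\varepsilon$. Assume this inequality and note that $Km\le T$. Consider the means $(0,-\Delta,\dots,-\Delta)$, and let $t_0=\lfloor T/2\rfloor\ge T/3$.

We first show that the sample means are accurate after time $t_0$. Let $h=8/\Delta^2$. By \eqref{eq:sqrtT}, $h\le T/6$ when $\varepsilon$ is small. If the mean of any arm $i$ is raised to $\Delta$, then the event $\{N_i(t_0)<h\}$ entails a loss of at least $T\Delta/6$. Its probability is then at most $6\varepsilon$. By \eqref{eq:com}, its original probability is at most $e^{16}\sqrt{6\varepsilon}$. By \eqref{eq:M2}, at the start of any round $t>t_0$, each sample mean has error more than $\Delta$ with probability at most $e^{16}\sqrt{6\varepsilon}+2e^{-4}\le1/10$.

Fix $t_0<t\le T$, and let $Q$ be the number of suboptimal pulls in rounds $1,\dots,t-1$. By Markov's inequality, the following hold together with probability at least $1-12\varepsilon-0.1-0.3\ge1/2$:
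\begin{itemize}
\item $Q\le Km/12$;
\item the sample mean of arm 1 is at most $\Delta$;
\item at least two thirds of the other sample means are at least $-2\Delta$.
\end{itemize}
On this event, at most $Q/m\le(K-1)/6$ suboptimal arms have count above $1+m$. So there is a set $\mathcal G$ of at least $(K-1)/2\ge K/4$ suboptimal arms with count at most $1+m$ and sample mean at least $-2\Delta$. Also $3Q<t_0$, which gives $N_1\ge1+t_0-Q\ge2(1+Q)\ge2N_i$ for $i\in\mathcal G$.

By exchangeability of the fresh perturbations, the conditional probability that $\max_{i\in\mathcal G}Z_{it}\ge\max\{x,Z_{1t}\}$ is at least $\frac12(1-e^{-Kp/4})\ge Kp/16$. In that case the maximizing $i$ has
\[
\theta_i(t)-\theta_1(t)\ge-3\Delta+(1-2^{-1/2})\frac{x}{\sqrt{1+m}}>0 ,
\]
so a suboptimal arm is played. Summing over $t>t_0$ gives $\R(T)\ge Km\Delta/64$. This is a contradiction for small $\varepsilon$.
\end{proof}

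\paragraph{Setup for (ii) and (iii)}
If the means of arms $3,\dots,K$ tend to $-\infty$, the probability that any of them is played by time $T$ tends to zero. We may therefore take $K=2$. Let the algorithm run forever. Fix $x\ge1$ and put $d=\max\{1,\lceil8T\,\P(|Z|\ge x)\rceil\}$. Since $Z$ is $\rho$-balanced,
\begin{equation}\label{eq:d}
T/\sqrt d\ge c\sqrt\rho\,\min\Big\{T,\sqrt{T/\Fb(x)}\Big\}.
\end{equation}
Call a round \emph{exceptional} if $\max\{|Z_{1t}|,|Z_{2t}|\}\ge x$.

When both means are zero, one of the arms reaches count $d$ strictly before the other with probability at most $1/2$. Name it arm 1. Let $\P_\mu$ be the law with means $(\mu,0)$. Let $E$ be the event that
\begin{itemize}
\item $N_1(t)\ge d$ implies $N_2(t)\ge d$, for every $t$;
\item $\hat\mu_{1,d}\le3/\sqrt d$, and $\hat\mu_{2,k}\ge-3/\sqrt d$ for all $k\ge d$;
\item fewer than $d$ of the first $T$ rounds are exceptional.
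\end{itemize}
By \eqref{eq:M2} and Markov's inequality, $\P_0(E)\ge1/2-2e^{-9/2}-1/4\ge1/5$. The event depends on arm 1 only through its first $d$ rewards.

\begin{proof}[Proof of (ii)]
Let $E'$ be the event that rewards $d+1,\dots,2d$ of arm 1 sum to at most $-20x\sqrt d$, and that the partial sums of its next $d$ rewards stay below $2\sqrt d$. It is independent of $E$, and $\P_0(E')\ge\bar\Phi(20x)/2$ by \eqref{eq:M1}.

On $E\cap E'$ we have $\hat\mu_{1,k}\le-5x/\sqrt d$ for $2d\le k\le3d$. At these counts, every non-exceptional round has $\theta_1<-4x/\sqrt d<\theta_2$. Hence $N_1(T)<3d$. By \eqref{eq:com} with $h=3d$, we get $\P_{1/\sqrt d}(N_1(T)<3d)\ge ce^{-C_0x^2}$.

If $T\ge6d$, this yields $\R^*\ge ce^{-C_0x^2}T/\sqrt d$. If $T<6d$, the same bound follows from \eqref{eq:sqrtT}. Now apply \eqref{eq:d}. The range $x<1$ follows from the case $x=1$, because $\Fb$ is monotone.
\end{proof}

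\begin{proof}[Proof of (iii)]
By (ii) and \eqref{eq:d}, it suffices to prove $\R^*\ge c\,g_1(x)T/\sqrt d$ for $x\ge x_0(Z)$. We show that a suboptimal arm 1 is abandoned when its standardized deficit is $x+O(1/x)$. We then change measure with a mixture likelihood ratio, as in \citet{robbins}.

Put $\lambda_0=12/\sqrt d$ and $n=x^2/\lambda_0^2$. Work under $\P_{-\lambda}$ with $\lambda\in[\lambda_0,2\lambda_0]$. By \eqref{eq:com}, $\P_{-\lambda}(E)\ge c_0:=e^{-576}/25$. Let $S_k=-k\hat\mu_{1,k}$. Below, $o(1)$ refers to $x\to\infty$ and is uniform in $T$, $d$ and $\lambda$.

\emph{Step 1: arm 2 gets far ahead.} Let $t_1$ be the first time at which $N_1\ge n/40$. Each of the following has probability $1-o(1)$, where (c) and (d) are vacuous if $t_1=\infty$.
\begin{enumerate}
\item[(a)] $|S_k/k-\lambda|\le\lambda_0/4$ for all $k\ge n/40$.
\item[(b)] $\hat\mu_{2,k}\ge-1/(x\sqrt n)$ for all $k\ge x^4n$.
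\item[(c)] Of the $\lfloor n/50\rfloor$ rounds after $t_1$, at least $\rho n/100$ have $Z_{2t}\ge0$ and $Z_{1t}<x/13$.
\item[(d)] Of the next $\lceil2x^4n\rceil$ rounds, at most $n/50$ have $\max\{|Z_{1t}|,|Z_{2t}|\}\ge x\sqrt\rho/40$.
\end{enumerate}
Claims (a) and (b) follow from \eqref{eq:M2}. Claim (c) follows from Chebyshev's inequality, since $n\ge x^2/144$. Claim (d) follows from Markov's inequality, since $z^4\P(|Z|\ge z)\to0$.

Assume $E$ and (a)--(d), with $x$ large. After $t_1$, both counts are at least $d$, and the sample mean of arm 2 exceeds that of arm 1 by at least $\lambda_0/2=x/(2\sqrt n)$. So arm 2 is played in the rounds singled out in (c), after which both counts are at least $\rho n/100$. Arm 2 is then played in all but $n/50$ of the rounds in (d). At their end, $N_1\le n/40+1+n/25<n/10$ and $N_2\ge x^4n$. Thus $N_1\ge n/10$ implies $N_2\ge x^4n$.

Put $b(k)=(x+4/x)\sqrt k$. In a non-exceptional round that starts with $N_1=k$, we conclude that
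\begin{equation}\label{eq:stop}
n/10\le k\le4n\ \text{ and }\ S_k>b(k)\quad\Longrightarrow\quad\theta_1<-\frac2{x\sqrt n}<\theta_2 .
\end{equation}

\emph{Step 2: arm 1 stops near the boundary.} Let $\tau$ be the first integer $k\ge n/10$ with $S_k>b(k)$. For large $x$, (a) implies $\lceil n/10\rceil<n/8<\tau\le2n+1$. For an integer $H>24$, consider two more events.
\begin{enumerate}
\item[(e)] If $\tau>\lceil n/10\rceil$, then $S_\tau\le b(\tau)+H$.
\item[(f)] $|S_{\tau+j}-S_\tau-\lambda j|\le\lambda_0j/4$ for all $j\ge(H-1)d$.
\end{enumerate}
Given $\tau=k>\lceil n/10\rceil$ and $S_1,\dots,S_{k-1}$, the last increment is $\mathcal N(\lambda,1)$ conditioned to exceed a nonnegative threshold. Its overshoot is stochastically at most $\lambda+|\mathcal N(0,1)|$, and $\lambda\le24$. So (e) fails with probability at most $2\bar\Phi(H-24)$. By the strong Markov property and \eqref{eq:M2}, (f) fails with probability at most $2e^{-9(H-1)/2}$. Fix a universal $H$ that makes the sum of these at most $c_0/4$. For large $x$, the event $E$ and (a)--(f) then hold together with probability at least $c_0/2$.

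On this intersection let $\tau'=\tau+Hd$, which is at most $4n$ for large $x$. The function $b$ is concave, and
\[
b'(\tau)\le\frac{S_\tau}{2\tau}\le\frac{\lambda+\lambda_0/4}2\le\lambda-\frac{\lambda_0}4 .
\]
Thus (f) gives $S_k>b(k)$ for $\tau'-d\le k\le\tau'$. There are fewer than $d$ exceptional rounds up to $T$, so \eqref{eq:stop} implies $N_1(T)\le\tau'$. By (e) and (f), $S_{\tau'}\le b(\tau')+28H\sqrt d$. Also $\sqrt{\tau'}\ge x\sqrt d/38$. Hence, for a universal $C_1$, the event
\[
A=\Big\{N_1(T)\le\tau',\quad n/10\le\tau'\le4n,\quad0\le S_{\tau'}/\sqrt{\tau'}\le x+C_1/x\Big\}
\]
satisfies $\P_{-\lambda}(A)\ge c_0/2$ for every $\lambda\in[\lambda_0,2\lambda_0]$. Its definition does not involve $\lambda$.

\emph{Step 3: change of measure.} Let $\Delta=1/(x\sqrt n)=12/(x^2\sqrt d)$. The event $A\cap\{\tau'=k\}$ depends on arm 1 only through its first $k$ rewards. On this event, the likelihood ratio of the uniform mixture of the laws $\P_{-\lambda}$ to $\P_\Delta$ is
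\[
\frac1{\lambda_0}\int_{\lambda_0}^{2\lambda_0}e^{(\lambda+\Delta)S_k-k(\lambda^2-\Delta^2)/2}\,d\lambda
\le\frac{\sqrt{2\pi}}{\lambda_0\sqrt k}\exp\Big(\frac12\Big(\frac{S_k}{\sqrt k}+\Delta\sqrt k\Big)^2\Big)\le\frac Cxe^{x^2/2}.
\]
Here we used $\lambda_0\sqrt k\ge x/\sqrt{10}$ and $\Delta\sqrt k\le2/x$. Summing over $k$ gives $\P_\Delta(A)\ge cxe^{-x^2/2}$.

If $T\ge8n$, then $\R^*\ge\Delta(T/2)\P_\Delta(A)\ge c\,g_1(x)T/\sqrt d$. If $T<8n$, then $g_1(x)T/\sqrt d\le xg_1(x)\sqrt T\le\sqrt T$, and \eqref{eq:sqrtT} applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:exact} and Table \ref{tab}}\label{app:examples}
\begin{proof}
We repeatedly use
\begin{equation}\label{eq:overub}
\Over\le\sqrt{KT}\,\sup_{x\ge0}x\min\Big\{1,\sqrt{K\Fb(x)}\Big\}.
\end{equation}
The order in (a) follows from Theorems \ref{thm:upper} and \ref{thm:lower}. For fixed $K$, the fourth moment gives $\Over=O(\sqrt T)$. As $T$ grows, $\Under_1/\sqrt T$ increases to $\sup_xg_1(x)/\sqrt{\Fb(x)}$. This proves the criterion in (a). In (b), $\Under_0\le C_Z\sqrt T$ and $\Left\le C_Z(\sqrt T+\Over)$, so Theorems \ref{thm:upper} and \ref{thm:lower}(i) match.

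For the first three rows of the table, $\Over\asymp\sqrt{KT}(\log K)^{1/p}$, with $p=2$ in the Gaussian case. The upper bound is \eqref{eq:overub}, and the lower bound comes from $x=c_Z(\log K)^{1/p}$. For $Z\sim\mathcal N(0,\sigma^2)$,
\[
g_\beta(x)/\sqrt{\Fb(x)}\asymp(1+x)^{1/2-\beta}\exp\big(x^2(1-2\sigma^2)/(4\sigma^2)\big).
\]
This is bounded if $\sigma^2>1/2$, and also if $\sigma^2=1/2$ and $\beta=1$. If $\sigma^2<1/2$, it is increasing up to a constant factor. Then $\Under_1\asymp Tg_1(\sigma z)$, where $\bar\Phi(z)=1/T$, and this has order $(T/\sqrt{\log T})^{1-\sigma^2}$.

For power tails, part (b) applies. The supremum in $\Over$ is attained up to constants at $x=T^{1/\alpha}$ if $1\le\alpha<2$, and at $x=K^{1/\alpha}$ if $\alpha\ge2$.

For the last two rows, Theorem \ref{thm:lower}(i) and (ii) at $x=1$ give a lower bound of order $\sqrt{KT}$. The scaled power tail satisfies $K\Fb(x)\asymp x^{-\alpha}$ for $x\ge1$, so $\Over+\Under_0=O(\sqrt{KT})$. In the last row, $\Fb(x)=\epsilon\bar\Phi(x)$ for $x>0$. Thus $\Under_0\le C\min\{T,\sqrt{T/\epsilon}\}$, which Theorem \ref{thm:lower}(ii) matches at $x=1$. Finally, \eqref{eq:overub} gives $\Over\le C\sqrt{KT\log(e+K\epsilon)}$. When $K\epsilon\ge4$, this order is attained at the $x$ with $\epsilon\bar\Phi(x)=1/K$.
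\end{proof}

\subsection{Proof of Theorem \ref{thm:frechet}}\label{app:frechet}
\begin{proof}
Constants here may depend on $Z$ and on the supremum in (a), but not on $K$ or $T$.

Assume (b). Let $u_K=\max\{y_0,\sup\{y:\Fb(y)\ge1/K\}\}$. Left continuity gives $\Fb(u_K)\ge\min\{\Fb(y_0),1/K\}$, and $\Fb(2u_K)<1/K$. Hence $\Fb(u_K)\asymp1/K$. By (b),
\[
K\Fb(xu_K)\le Cx^{-2}\quad(x\ge1),\qquad K\Fb(xu_K)\ge c(1+x)^{-C}\quad(x\ge0).
\]
So $Z/u_K$ has $\Over+\Under_0\le C\sqrt{KT}$, and Theorem \ref{thm:upper} gives (a).

Assume (a). Fix $K$ and $x>0$, and let $T$ be large. Theorem \ref{thm:lower}(ii) gives the first inequality below, with a constant $B$. That inequality makes $Tp_K(x)\ge1$ for the scaled law, so Theorem \ref{thm:lower}(i) gives the second:
\[
K\Fb(x/\eta_{K,T})\ge B^{-2}e^{-2C_0x^2},\qquad K\Fb(x/\eta_{K,T})\le B^2/x^2\quad\text{if }x>B .
\]
As $T\to\infty$, the first keeps $\eta_{K,T}$ away from zero and shows that $\P(Z>0)>0$. The second, with $x$ large, then keeps $\eta_{K,T}$ bounded. So there is an $\eta_K$ with $\eta_{K,T}\in[\eta_K,2\eta_K]$ for infinitely many $T$. Put $u_K=2B/\eta_K$. Taking $x=4B\lambda$ and $x=2B\lambda$ gives
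\[
c(\lambda)\le K\Fb(\lambda u_K)\le\lambda^{-2}\qquad(\lambda\ge1),
\]
where $c(\lambda)>0$ does not depend on $K$.

Thus $\Fb$ is positive everywhere and $u_K\to\infty$. If $u_{K+1}=\lambda u_K$ with $\lambda\ge1$, then $c(1)/(K+1)\le1/(K\lambda^2)$. So $u_{K+1}\le Lu_K$ for a constant $L\ge1$. Every $y\ge u_2$ therefore lies in some interval $[u_K,Lu_K]$, and
\[
c(L)\le K\Fb(y)\le1,\qquad K\Fb(2y)\ge c(2L),\qquad K\Fb(\lambda y)\le\lambda^{-2}.
\]
These inequalities imply (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:inst} and Corollary \ref{cor:lr}}\label{app:inst}

Let arm 1 be optimal and let $\rho=\P(Z\ge0)$. In parts (i) and (ii), $\Fb$ is positive everywhere. Put
\[
G(m)=\sum_{n=1}^m\frac1{\Fb(\epsilon\sqrt n)}\ge\epsilon^{-2}\psi^{-1}(\epsilon^2m).
\]
When the running value of $M_i(\epsilon)$ is $m$, arm $i$ has count at least $m+1$. The conditional expected increment of $G(M_i(\epsilon))$ in a round is therefore at most one, so $\E G(M_i(\epsilon))\le T$. Jensen's inequality gives $\E M_i(\epsilon)\le\psi(T\epsilon^2)/\epsilon^2$.

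For $0<\delta<\Delta_i/3$, take $y=\mu_1-2\delta$ and $\epsilon=\Delta_i-3\delta$ in \eqref{eq:high}--\eqref{eq:low2}. Since $\sum_{n\ge1}\P(Z<-\delta\sqrt n)\le\E Z_-^2/\delta^2$, we obtain
\begin{equation}\label{eq:inst}
\E N_i(T)-1\le\frac{\psi(T\Delta_i^2)}{(\Delta_i-3\delta)^2}+\frac{2+\E Z_-^2/\rho}{\delta^2}+\E V_1 .
\end{equation}

\begin{proof}[Proof of (i)]
For $x\ge0$ we have $g_\beta(x+\delta\sqrt n/2)\le e^{-n\delta^2/8}g_\beta(x)$. The Cauchy--Schwarz inequality gives
\[
V_1\le C_Z\Big(W_{\delta/2}\sum_{n\ge1}e^{-n\delta^2/4}\Big)^{1/2}\le\frac{2C_Z}\delta\sqrt{W_{\delta/2}} .
\]
By Lemma \ref{lem:key} and Markov's inequality, $\P(V_1>v)\le C_Z/(\delta^2v)$. As $V_1\le T$, it follows that $\E V_1\le C_Z\delta^{-2}\log(e+T\delta^2)$. Also $1/\Fb(\sqrt u)\le C_Ze^u$, which implies $\log(e+s)\le C_Z(1+\psi(s))$. Take $\delta=\Delta_i/4$ in \eqref{eq:inst}.
\end{proof}

\begin{proof}[Proof of (ii)]
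By \eqref{eq:G}, $1/\Fb(x)\le C_{Z,\delta}e^{x^2/2+\delta x/2}$ for $x\ge0$. On the other hand, $\P(x_{1,n}\ge x)\le e^{-x^2/2-\delta x-n\delta^2/2}$. Integration by parts bounds the mean of the $n$th term in $V_1$ by $C_{Z,\delta}e^{-n\delta^2/2}$. Thus $\E V_1$ is bounded in $T$. Letting $T\to\infty$ and then $\delta\to0$ in \eqref{eq:inst} proves the upper bound.

For the lower bound we study the waiting times between pulls, as \citet{han} does. Condition on reward sequences whose sample means converge, which happens almost surely. The sample means are then bounded. Since $\Fb>0$, an arm at a given count is played with probability bounded away from zero, whatever the other counts are. So all counts tend to infinity almost surely.

Fix $\eta\in(0,1)$ and put $\epsilon=\Delta_i+\eta$. Choose $n_0$ such that $|\hat\mu_{j,n}-\mu_j|<\eta/3$ for all $j$ and $n\ge n_0$, and such that $\P(Z\le\eta\sqrt{n_0}/3)^K\ge1-\eta$. After an almost surely finite time, all counts are at least $n_0$. From then on, arm $i$ at count $n$ is played with conditional probability at least
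\[
1/w(n):=(1-\eta)\Fb(\epsilon\sqrt n).
\]
Let $m^*=\epsilon^{-2}\psi((1-\eta)^2T\epsilon^2)$, so that $\int_0^{m^*}w(u)\,du=(1-\eta)T$. Let $m=\lfloor(1-\eta)m^*\rfloor$.

The further time needed to reach count $m$ is stochastically at most a sum of independent geometric variables with means $w(1),\dots,w(m-1)$. Since $w$ is nondecreasing, this sum has mean at most $(1-\eta)T$ and variance at most $Tw(m)\le T^2/(\eta m^*)=o(T^2)$. Chebyshev's inequality gives $\P_X(N_i(T)\ge m)\to1$. By bounded convergence, the same holds unconditionally. Concavity gives $m^*\ge(1-\eta)^2\psi(T\Delta_i^2)/\epsilon^2$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of (iii)]
We use a bad initial estimate of the best arm, as in \citet{ht}. There is a $\Delta>0$ such that $\Fb(x)\le e^{-x^2/2-5\Delta x}$ for arbitrarily large $x$. For such $x$, put $T=\lfloor\frac12e^{x^2/2+5\Delta x}\rfloor$. Take Gaussian rewards with means $(\Delta,0)$, and consider the four independent events
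\begin{gather*}
\{X_{1,1}\le-x-2\Delta\},\qquad\{Z_{1t}<x\ \ \forall t\le T\},\\
\{\hat\mu_{2,k}\ge-\Delta\ \ \forall k\},\qquad\{Z_{2t}\ge-\Delta\sqrt t\ \ \forall t\}.
\end{gather*}
The first has probability $\bar\Phi(x+3\Delta)$, and the second has probability at least $1/2$. The last two do not depend on $x$. The third has positive probability because it asks a random walk with positive drift to stay nonnegative. The fourth has positive probability because $\rho>0$ and $\sum_t\P(Z<-\Delta\sqrt t)<\infty$.

On their intersection, induction gives $N_2(t-1)=t$ and $\theta_1(t)<-2\Delta\le\theta_2(t)$ for all $t\le T$. Hence $\R(T)\ge c_ZT\bar\Phi(x+3\Delta)\ge e^{\Delta x}$ for large $x$. Finally, $x\sim\sqrt{2\log T}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lr}]
By Theorem \ref{thm:inst}(iii), \eqref{eq:G} is necessary in both parts. Under \eqref{eq:G}, Theorem \ref{thm:inst}(ii) shows that the two regret properties are equivalent to $\psi(s)=O(\log s)$ and to $\psi(s)\sim2\log s$, respectively. Monotonicity of $\Fb$ gives
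\[
\psi^{-1}(u)/u\le1/\Fb(\sqrt u)\le\psi^{-1}(u+1).
\]
So $u^{-1}\log\psi^{-1}(u)$ and $u^{-1}\log(1/\Fb(\sqrt u))$ have the same lower limit and the same upper limit as $u\to\infty$. Both claims follow.
\end{proof}

\end{document}
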